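# Maximum likelihood pays logarithmic factors when learning a 1-layer conditional generative model

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-layer conditional generative model maps $x\in\mathbb R^k$ to $y=\max(W^*x+\eta,0)\in\mathbb R^d$, where $\eta$ is Gaussian. Jalal, Kang, Uppal, Ramchandran and Price showed that the maximum likelihood estimator (MLE), taken over covariances of condition number at most $\kappa$, reaches total variation error $\varepsilon$ from $O\big(\frac{kd+d^2}{\varepsilon^2}\log\frac{\kappa kd}{\varepsilon}\big)$ samples under any input distribution.

We show that their estimator needs the logarithms of $\kappa$, $d$ and $1/\varepsilon$. Let $\varepsilon$ be small, let $k,d\ge2$ with $k+d$ large, and suppose that $k\ge d$ or $\kappa\ge d^2/\varepsilon^4$. Then in the worst case the MLE needs $\Omega\big(\frac{kd+d^2}{\varepsilon^2}\log\frac{\kappa d}{\varepsilon}\big)$ samples. This matches their bound up to a constant when $k$ is at most polynomial in $\kappa d/\varepsilon$. With one output, known variance and large $k$, the MLE still needs $\Omega\big(\frac k{\varepsilon^2}\log\frac1\varepsilon\big)$ samples, although another estimator needs only $O(k/\varepsilon^2)$.

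## 1 Introduction

Someone who learns a conditional generative model from its input-output pairs rarely controls the inputs. They may be prompts written by other users, or activations produced by an earlier layer. Guarantees that hold for every input distribution are therefore valuable. Jalal et al. [11] proved such a guarantee for the model
$$y=\phi(W^*x+\eta),\qquad \eta\sim\mathcal N(0,\Sigma^*),\tag{1}$$
where $\phi$ is the coordinatewise ReLU. They measure a parameter $\theta=(W,\Sigma)$ by its total variation (TV) error
$$\operatorname{err}(\theta)=\mathbb E_x\,d_{TV}\big(p_\theta(\cdot\mid x),\,p_{\theta^*}(\cdot\mid x)\big).$$

Their bound for the MLE is the number of parameters, divided by $\varepsilon^2$, times a logarithm that comes from a union bound over a net. Such logarithms often disappear under a sharper analysis. Does this one?

**Linear Regression.** Without the ReLU it does. Standard chaining improves the bound for least squares from $O(\frac k{\varepsilon^2}\log\frac1\varepsilon)$ to $O(k/\varepsilon^2)$. The same rate is achievable for a single ReLU output with known variance, using a minimum distance estimator (Proposition 4.1).

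**A Single ReLU.** In the latter model the log-likelihood is concave and correctly specified, so one might expect the MLE to do equally well. It does not.

**Theorem 1.1** (Informal version of Theorem 4.3 for $d=1$). *For one output, known variance, large $k$ and small $\varepsilon$, the MLE needs $\Omega(\frac k{\varepsilon^2}\log\frac1\varepsilon)$ samples under a worst-case input distribution.*

**Main Result: 1-Layer Networks.** With several outputs the MLE also pays for the dimension and the condition number. The second cost has no counterpart for uncensored Gaussians, where the TV error of the sample mean and covariance is affine invariant.

**Theorem 1.2** (Informal version of Corollary 4.5). *Let $\varepsilon$ be small and $k,d\ge2$ with $k+d$ large. If $k\ge d$ or $\kappa\ge d^2/\varepsilon^4$, the MLE over covariances of condition number at most $\kappa$ needs $\Omega\big(\frac{kd+d^2}{\varepsilon^2}\log\frac{\kappa d}\varepsilon\big)$ samples in the worst case. When $k\ge d$, the true covariance can be the identity.*

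### 1.1 Proof Approach

A constant fraction of our inputs are *calibration* inputs, on which the model behaves like an ordinary Gaussian. An error of order $\varepsilon$ on them costs about $n\varepsilon^2$ in log-likelihood. The other inputs offer a reward for overfitting, equal to the number of parameters times a logarithm.

A large reward alone proves nothing, since the MLE might collect it and remain accurate. The main task is to put most of the reward out of reach of every parameter with error at most $\varepsilon$, while a constant times larger distortion collects it.

**The Logarithm of $d/\varepsilon$.** We place inputs on the moment curve with a very negative true mean, so that each output fires on about $k/4$ of them. A polynomial can single out those inputs and gain $\Omega(\log(n/k))$ on each. We then add *barrier* inputs whose outputs are zero. They force the height of the polynomial below one extra weight, and the calibration inputs measure that weight.

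**The Logarithm of $\kappa$.** We use two blocks of outputs that appear together only in $\Theta(k+d)$ rare samples. A nearly singular covariance can interpolate one block on those samples and gain $\Omega(\log\kappa)$ per entry. Interpolation needs regression coefficients of norm a large multiple of $\varepsilon$. For an accurate parameter, the residual matrix keeps most of its singular values, and most of the gain is lost.

## 2 Contributions

1. We prove that the MLE is not minimax optimal in TV for a single noisy ReLU with known variance and arbitrary inputs. The lower bound matches Theorem B.5 of [11].
2. We prove that $\log\kappa$ multiplies the whole parameter count $kd+d^2$ in the sample complexity of the MLE, in the regimes of Theorem 1.2.
3. In those regimes, and for $k\le(\kappa d/\varepsilon)^{O(1)}$, we conclude that Theorem 4.5 of [11] at constant confidence can be improved by at most a constant factor.

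## 3 Related Work

Model (1) is the multivariate Tobit model [16]. Wu, Dimakis and Sanghavi [18] learn it with constant input and nonnegative bias, using a number of samples polynomial in $\kappa$. They also prove an $\Omega(d/\varepsilon^2)$ lower bound. The lower bounds discussed in [11] come from counting parameters and from learning Gaussians [2]. These apply to all estimators, but do not account for the logarithm.

**Suboptimality of Maximum Likelihood.** The MLE can be suboptimal over large nonparametric classes [4] and under specially chosen convex constraints [6]. Our barrier inputs make the data impose such a constraint on an otherwise unconstrained weight vector. In PAC learning, some consistent learners pay an extra $\log(1/\varepsilon)$ [3]. Our bounds hold for every maximizer, so they do not rely on bad tie-breaking.

**Sources of Overfitting.** Isolating points of the moment curve with a squared polynomial is the classical proof that cyclic polytopes are neighborly [9]. In logistic regression, the worst-case likelihood ratio statistic has order $k\log(n/k)$ [5]. Collapsing a variance onto a few samples is familiar from mixtures [12] and deep latent variable models [13], and bounding the ratio of variances is a standard remedy [10]. Our contribution is to turn these two kinds of likelihood gain into matching lower bounds on TV error.

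## 4 Main Results

Write $D=kd+d^2$, and let $\mathcal S_\kappa$ be the set of positive definite $d\times d$ matrices with condition number at most $\kappa<\infty$. The likelihood $p_\theta(y\mid x)$ is the density of $\mathcal N(Wx,\Sigma)$, evaluated at the positive coordinates of $y$ and integrated over $(-\infty,0]$ in the others. For $n$ i.i.d. samples, put
$$\Lambda(\theta)=\sum_{i=1}^n\log\frac{p_\theta(y_i\mid x_i)}{p_{\theta^*}(y_i\mid x_i)}.$$
Call $\theta$ *accurate* if $\operatorname{err}(\theta)\le\varepsilon$. In each statement, $C$ is a sufficiently large absolute constant and $c>0$ a sufficiently small one.

### 4.1 Rates without Logarithms

We first record a benchmark, proved by standard methods [8, 19] in Appendix A.

**Proposition 4.1.** *Let $d=1$, let the variance be known to equal $1$, and let $x$ have any distribution. In the linear model, least squares has expected error $O(\sqrt{k/n})$. In model (1), a minimum distance estimator has expected error $O(\sqrt{k/n})$.*

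### 4.2 ReLU Case with Identity Covariance

**Definition 4.2.** The MLE over $\mathcal S$ *fails at $(n,\varepsilon)$ with margin $\Delta>0$* if there are an input distribution and a parameter $\theta^*\in\mathbb R^{d\times k}\times\mathcal S$ such that, with probability at least $0.9$:

- $\Lambda$ attains its maximum on $\mathbb R^{d\times k}\times\mathcal S$, and
- every accurate $\theta$ in this set has $\Lambda(\theta)\le\max\Lambda-\Delta$.

So the MLE exists and has error greater than $\varepsilon$. The same error bound applies to any parameter less than $\Delta$ from optimal.

**Theorem 4.3.** *Let $\mathcal S=\{I\}$, or $\mathcal S=\mathcal S_\kappa$ for any $\kappa\ge1$. Let $k\ge\max(d,C)$, $n\ge Ck$ and $\varepsilon\le c$. If*
$$n\varepsilon^2\le c\,kd\log(n/k),$$
*then the MLE over $\mathcal S$ fails at $(n,\varepsilon)$ with margin $c\,kd\log(n/k)$, on an instance with $\Sigma^*=I$.*

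The proof is in Appendix C. For $d=1$ it gives failure whenever $k/\varepsilon\le n\le c\frac k{\varepsilon^2}\log\frac1\varepsilon$. By Proposition 4.1, the MLE loses an unbounded factor as $\varepsilon\to0$.

### 4.3 ReLU Case with Unknown Covariance

**Theorem 4.4.** *Let $k,d\ge2$, $k+d\ge C$, $n\ge C(k+d)$ and $\varepsilon\le c$. Suppose that either*

*(a) $k\ge d$ and $\kappa\ge C$, or*

*(b) $\kappa\ge d^2/\varepsilon^4$.*

*If $n\varepsilon^2\le cD\log\kappa$, then the MLE over $\mathcal S_\kappa$ fails at $(n,\varepsilon)$ with margin $cD\log\kappa$. In case (a) the instance has $\Sigma^*=I$.*

The proof is in Appendix D. The two theorems combine as follows.

**Corollary 4.5.** *Let $k,d\ge2$, $k+d\ge C$, $\kappa\ge1$ and $\varepsilon\le c$. Suppose that $k\ge d$ or $\kappa\ge d^2/\varepsilon^4$. Whenever*
$$\frac D\varepsilon\le n\le c\,\frac D{\varepsilon^2}\log\frac{\kappa d}\varepsilon,$$
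*the MLE over $\mathcal S_\kappa$ fails at $(n,\varepsilon)$ with margin $cD\log(\kappa d/\varepsilon)$.*

*Proof.* If $\kappa\ge d/\varepsilon$, then $\log(\kappa d/\varepsilon)\le2\log\kappa$ and Theorem 4.4 applies, in case (a) if $k\ge d$. Otherwise we must have $k\ge d$, so $D\le2kd$. Also $n/k\ge d/\varepsilon$, so $\log(\kappa d/\varepsilon)\le2\log(n/k)$ and Theorem 4.3 applies. ∎

**Comparison to [11].** Their Theorem 4.5 states that the MLE over $\mathcal S_\kappa$ is accurate with probability $1-\delta$ from $O\big(\frac D{\varepsilon^2}\log\frac{\kappa kd}{\varepsilon\delta}\big)$ samples. At constant $\delta$, this differs from Corollary 4.5 only by the $k$ inside the logarithm. Their Theorem B.5 states the bound $O(\frac k{\varepsilon^2}\log\frac1\varepsilon)$ for $d=1$ and known variance, which Theorem 4.3 matches for all large $k$.

## 5 Limitations

Our lower bounds concern the MLE and are not minimax lower bounds. The hard input distributions depend on $n$ and $\varepsilon$, so they are consistent with asymptotic efficiency under a fixed design. The constants are large and not optimized.

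We do not determine whether $\log k$ is needed when $k$ is superpolynomial in $\kappa d/\varepsilon$. We also leave open the exact logarithmic factor when $k<d$ and $\kappa<d^2/\varepsilon^4$, and the dependence on the confidence level.

## 6 Conclusions

Under arbitrary inputs, censoring lets a small number of samples carry a logarithmic amount of likelihood per parameter. The MLE gives up accuracy on typical inputs to collect it. In the regimes above, removing the logarithms of $\kappa$, $d$ and $1/\varepsilon$ from the guarantee of [11] requires a different estimator.

## A Proof of the Rates without Logarithms

We use two standard facts [8].

- For $n$ independent observations and a class of sets of VC dimension $V$, the expected largest deviation of an empirical frequency from its mean is $O(\sqrt{V/n})$. The proof, by symmetrization and chaining, does not need identical distributions.
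- If membership of each point is decided by the signs of two affine functions of a parameter in $\mathbb R^{O(k)}$, then $V=O(k)$. This follows by counting the faces of a hyperplane arrangement.

*Proof of Proposition 4.1.* Let $\operatorname{err}_n(w)$ be the TV error averaged over $x_1,\dots,x_n$. For an independent $U$ uniform on $[0,1]$,
$$d_{TV}\big(p_w(\cdot\mid x),p_{w^*}(\cdot\mid x)\big)=\Pr\big[p_w(y\mid x)<U\,p_{w^*}(y\mid x)\;\big|\;x\big].$$
In both models $p_w(y\mid x)$ is unimodal or monotone in $w\cdot x$. The event therefore says that $w\cdot x$ lies outside an interval determined by $(x,y,U)$. The two facts and Jensen's inequality give
$$\mathbb E\sup_w|\operatorname{err}_n(w)-\operatorname{err}(w)|=O(\sqrt{k/n}).$$
It remains to bound $\mathbb E\operatorname{err}_n(\widehat w)$.

For least squares, $\mathbb E\sum_i(x_i\cdot(\widehat w-w^*))^2\le k$. Since $d_{TV}(\mathcal N(a,1),\mathcal N(b,1))\le|a-b|$, Cauchy–Schwarz finishes this case.

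For model (1), let $A_{w,w'}=\{(x,y):p_w(y\mid x)>p_{w'}(y\mid x)\}$. Membership is decided by the signs of $(w-w')\cdot x$ and $2y-(w+w')\cdot x$. Let $\widehat w$ minimize, to within $1/n$,
$$F(w)=\sup_A\Big|\frac1n\sum_i\Big(\mathbf 1_A(x_i,y_i)-\Pr_{y\sim p_w(\cdot\mid x_i)}[(x_i,y)\in A]\Big)\Big|,$$
where $A$ ranges over these sets. Taking $A=A_{\widehat w,w^*}$ gives $\operatorname{err}_n(\widehat w)\le F(\widehat w)+F(w^*)\le2F(w^*)+1/n$. Conditionally on the inputs, $\mathbb EF(w^*)=O(\sqrt{k/n})$. ∎

## B Tools for Both Lower Bounds

Call an event *likely* if its probability is at least $0.999$. Each proof uses fewer than $100$ likely events. The notation $O(\cdot)$ hides absolute constants that do not depend on the choice of $c$ and $C$. We write $\Phi$ for the standard normal distribution function.

We use three facts about Gaussians.

- **(G1)** [1, Theorem 1.8] If $d_{TV}(\mathcal N(0,I),\mathcal N(b,G))=\alpha<1/600$, then $\|b\|\le200\alpha$ and $\|G-I\|_F\le200\alpha$.
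- **(G2)** [7] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.
- **(G3)** [17, Theorem 4.6.1] For $n$ independent standard Gaussian vectors $h_i\in\mathbb R^q$, it is likely that $\|\sum_i(h_ih_i^T-I)\|_{op}=O(\sqrt{nq}+q)$.

**Saturated inputs.** Our input distributions are mixtures of a few *types*. They involve a number $M$ that is chosen last and may be arbitrarily large. A type is *saturated* if each pre-activation has a constant true mean that is either at least $M$ (the output is *shown*) or at most $-M$ (the output is *hidden*).

If the shown outputs are positive and the hidden ones are zero, the likelihood is a product of two factors. The *Gaussian factor* is the density of the shown coordinates given $x$. The *hidden factor* is the conditional probability that the other pre-activations are nonpositive, and is at most $1$. The *Gaussian part* of $\Lambda(\theta)$ on a set of samples is the sum of the log-ratios of their Gaussian factors.

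Fix the types, the random input coordinates and the noise, and let $M\to\infty$. Eventually all saturated samples have the intended signs, and their hidden factors under $\theta^*$ tend to $1$. So for large $M$ it is likely that the signs are as intended and that, for all $\theta$, the saturated samples contribute at most
$$\text{Gaussian part}+\sum\log(\text{hidden factor under }\theta)+1\tag{2}$$
to $\Lambda(\theta)$. We always work on this event.

**Calibration inputs.** A saturated type is a *calibration type* if it has probability at least $1/4$, its input is an affine function of a standard Gaussian vector $g$ of dimension at most $k$, and the true noise on its shown set $S$ is standard Gaussian.

Let $z$ be the pre-activation and $\mu^*$ its true mean, and put $h=(g,z_S-\mu^*_S)$. Then $h\sim\mathcal N(0,I)$ under $\theta^*$. Write $\mathcal N(b_\theta,G_\theta)$ for its law under $\theta$.

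**Lemma B.1.** *Fix a calibration type, $\varepsilon\le10^{-4}$ and a sufficiently large $M$.*

*(i) Every accurate $\theta$ has $\|b_\theta\|\le1000\varepsilon$ and $\|G_\theta-I\|_F\le1000\varepsilon$. The eigenvalues of its block $\Sigma_{SS}$ lie within $1000\varepsilon$ of $1$.*

*(ii) It is likely that the Gaussian part on this type is at most $O(D)$ for all accurate $\theta$ simultaneously.*

*(iii) Let $\theta'$ depend only on samples of other types, and put $\alpha=d_{KL}(\mathcal N(0,I)\,\|\,\mathcal N(b_{\theta'},G_{\theta'}))$. It is likely that the Gaussian part of $\Lambda(\theta')$ on this type is at least $-1000(1+n\alpha)$.*

*Proof.* (i) Given the type, the laws of $(g,y)$ under $\theta^*$ and $\theta$ are within $4\varepsilon$ in TV. For any Borel set $B$, the event $\{h\in B,\ z_S>0\}$ is determined by $(g,y)$. Hence
$$\Pr_{\theta^*}[h\in B]-\Pr_\theta[h\in B]\le4\varepsilon+d\,\Phi(-M)\le5\varepsilon,$$
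and (G1) applies. The last claim holds because $\Sigma_{SS}$ is the covariance of $z_S$ given $g$, so its inverse is a principal submatrix of $G_\theta^{-1}$.

(ii) Condition on the number $n'$ of samples of this type, and let $q=k+d$. Put $H=I-G_\theta^{-1}$ and $\zeta=G_\theta^{-1}b_\theta$. By (i), $\|H\|_F\le1/2$. The $g$-block of $G_\theta-I$ vanishes, so $\operatorname{rank}H\le2d$.

The law of $g$ does not depend on $\theta$, so the Gaussian part equals
$$\tfrac12\Big\langle H,\sum_i(h_ih_i^T-I)\Big\rangle+\zeta\cdot\sum_ih_i-n'\,d_{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(b_\theta,G_\theta)\big).$$
The divergence equals $\frac12\big(-\operatorname{tr}H-\log\det(I-H)+\zeta^TG_\theta\zeta\big)$, which is at least $(\|H\|_F^2+\|\zeta\|^2)/8$. By (G3) and Markov's inequality for $\|\sum_ih_i\|^2$, it is likely that for all accurate $\theta$ the display is at most
$$O\Big(\sqrt d\,\|H\|_F\big(\sqrt{n'q}+q\big)+\|\zeta\|\sqrt{n'q}\Big)-\frac{n'}8\big(\|H\|_F^2+\|\zeta\|^2\big).$$
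Completing the squares and using $\|H\|_F\le1/2$ bounds this by $O(dq)=O(D)$.

(iii) Condition on all the types and on $\theta'$, and let $X$ be the Gaussian part. Then $\mathbb EX\ge-n\alpha$ and $\mathbb EX_+\le\mathbb Ee^X=1$. So the negative part of $X$ has mean at most $1+n\alpha$, and Markov's inequality applies. ∎

**Lemma B.2.** *Suppose that for each output $j$, the inputs $x_i$ with $y_{ij}>0$ span $\mathbb R^k$. Suppose also that no $W$ fits all positive entries exactly. Then $\Lambda$ attains its maximum on $\mathbb R^{d\times k}\times\mathcal S$, both for $\mathcal S=\{I\}$ and for $\mathcal S=\mathcal S_\kappa$.*

*Proof.* Let $N_+$ count the positive entries, and put $Q(W)=\sum_{y_{ij}>0}(y_{ij}-W_jx_i)^2$. By assumption, $Q$ has a positive minimum and tends to infinity with $\|W\|$. With $\lambda=\lambda_{\max}(\Sigma)$, the log-likelihood is at most
$$-\frac{N_+}2\log\frac\lambda\kappa-\frac{Q(W)}{2\lambda}.$$
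So on a superlevel set, $\lambda$ is bounded away from $0$ and $\infty$, and $W$ is bounded. The superlevel sets of the continuous function $\Lambda$ are therefore compact. ∎

## C ReLU Activations with Identity Covariance

We prove Theorem 4.3.

**The instance.** Put $r=\lfloor(k-3)/2\rfloor$ and define $T$ by $\Phi(-T)=2r/n$. Since $n\ge Ck$, we have $T^2=\Theta(\log(n/k))$, and $T$ exceeds any required constant. Set
$$\beta=\frac1{64},\qquad K=1000\beta^{-3/2},\qquad\tau=\frac{K\varepsilon}{T\sqrt d},\qquad N=\lfloor n/100\rfloor.$$
Let $\psi(t)=(1,t,\dots,t^{k-3})\in\mathbb R^{k-2}$. Take $\Sigma^*=I$, and let every row of $W^*$ be $(1,0,\dots,0)$. Write row $j$ of a general $W$ as $(1+e_j,a_j,f_j)$, and identify $f_j\in\mathbb R^{k-2}$ with the polynomial $f_j(t)=f_j\cdot\psi(t)$.

| Type | Probability | Input | Mean of pre-activation $j$ under $W$ |
|---|---|---|---|
| calibration | $1/2$ | $(M,\tau g_0,\omega g_1)$ | $M(1+e_j)+\tau a_jg_0+\omega f_j\cdot g_1$ |
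| tail | $1/4$ | $(-T,0,\psi(t))$ | $-T(1+e_j)+f_j(t)$ |
| barrier | $1/4$ | $M(-1,-1,\psi(t))$ | $M(f_j(t)-a_j-1-e_j)$ |

Here $(g_0,g_1)\sim\mathcal N(0,I_{k-1})$, the *label* $t$ is uniform on $\{1,\dots,N\}$, and $\omega>0$ is fixed below. Calibration inputs show all outputs, and barrier inputs hide all outputs. It is likely that there are more than $k$ calibration samples. Lemma B.2 then applies almost surely.

**Counting hits.** A *hit* is a pair $(i,j)$ where $i$ is a tail sample and $y_{ij}>0$. It is *guarded* if some barrier sample has the same label. The number $Z_j$ of hits in row $j$ is binomial with mean $r/2$. The following events are likely by Markov's inequality.

- **(E1)** $\sum_j|Z_j-r/2|\le\beta rd$. The mean of this sum is at most $d\sqrt r$, and $r$ is large.
- **(E2)** At most $\beta rd$ hits are unguarded. Their mean number is $\frac{rd}2(1-\frac1{4N})^{n-1}\le e^{-24}rd$.
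- **(E3)** There are $O(rd)$ pairs consisting of a hit and another tail sample with the same label. Their mean number is $\frac{rd}2\cdot\frac{n-1}{4N}$.
- **(E4)** $\sum_{\text{hits}}(Ty_{ij}+y_{ij}^2/2)=O(rd)$. Given a hit, $y_{ij}$ has density proportional to $e^{-Ty-y^2/2}$, so it is stochastically dominated by an exponential variable of rate $T$.

Event (E1) has three consequences. There are at most $rd$ hits in total. Any set of at most $\beta d$ rows contains at most $2\beta rd$ hits. Finally, $Z_j>r$ implies $Z_j\le2|Z_j-r/2|$, so the rows with $Z_j\le r$ contain at least $(\frac12-3\beta)rd\ge rd/4$ hits.

**A parameter with large likelihood.** Define $\theta'=(W',I)$ as follows. Rows with $Z_j>r$ keep their true values. For any other row, let $J_j$ be the set of labels of its hits, and set
$$e_j=0,\qquad a_j=T,\qquad f_j(t)=T-T\prod_{s\in J_j}(t-s)^2.$$
The degree is at most $2r\le k-3$. This polynomial equals $T$ on $J_j$ and is nonpositive at all other integers.

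Only finitely many such polynomials can occur, so we can fix $\omega$ in advance such that $\omega^2\sum_j\|f_j\|^2\le\varepsilon^2$ always holds.

Under both $\theta'$ and $\theta^*$ the likelihood factors over outputs. In a modified row:

- a hit has mean $0$ in place of $-T$, and contributes at least $T^2/2$;
- a tail zero with label in $J_j$ contributes at least $-\log2$;
- every other tail zero and every barrier zero contributes at least $0$, since its mean has not increased.

On the calibration type, the divergence in Lemma B.1(iii) is at most $(\tau^2T^2d+\varepsilon^2)/2=O(\varepsilon^2)$. Together with (E1) and (E3), this gives
$$\Lambda(\theta')\ge\frac{rdT^2}8-O(rd+n\varepsilon^2).\tag{3}$$

**Accurate parameters have smaller likelihood.** Let $\theta$ be accurate. On the calibration type, the output part of $b_\theta$ is $Me$, and the covariance of $z$ with $g_0$ is $\tau a$. Lemma B.1(i) gives
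$$|e_j|\le1/M,\qquad\|a\|\le\beta^{3/2}T\sqrt d,\qquad(1-\beta)I\preceq\Sigma\preceq(1+\beta)I.$$
In particular, at most $\beta d$ rows have $a_j>\beta T$. We take $M\ge T$.

On a tail sample, bound $p_\theta$ above by the marginal density of the positive coordinates. Under $\theta^*$, each zero coordinate has probability $1-2r/n$, so the zeros contribute at most $-nd\log(1-2r/n)\le4rd$ in total. Writing $\mu_{ij}$ for the means under $\theta$, the tail samples contribute at most
$$O(rd)+\frac12\sum_{\text{hits}}\Big[(y_{ij}+T)^2-\frac{(y_{ij}-\mu_{ij})^2}{1+\beta}\Big].\tag{4}$$
By (E1) and (E4), this is always at most $rdT^2/2+O(rd)$.

*Case 1: $f_j(t)>a_j+3$ for some row $j$ and the label $t$ of some barrier sample.* That pre-activation has mean at least $M$ and variance at most $2$. The hidden factor of the sample is then at most $e^{-M^2/4}$. By (2), (4) and Lemma B.1(ii),
$$\Lambda(\theta)\le rdT^2/2+O(D)-M^2/4,$$
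which is negative for large $M$.

*Case 2: there is no such pair.* A guarded hit in a row with $a_j\le\beta T$ has
$$\mu_{ij}\le-T+1+\beta T+3\le-(1-2\beta)T.$$
Hence $y_{ij}-\mu_{ij}\ge(1-2\beta)(y_{ij}+T)$, and its bracket in (4) is at most $5\beta(y_{ij}+T)^2$. By (E1) and (E2) there are at most $3\beta rd$ other hits. Using (E4), expression (4) is at most
$$\frac{T^2}2(5\beta+3\beta)rd+O(rd)=\frac{rdT^2}{16}+O(rd).$$

By (2) and Lemma B.1(ii), in both cases
$$\Lambda(\theta)\le\frac{rdT^2}{16}+O(D).\tag{5}$$

**Conclusion.** Since $d\le k$, we have $D=O(rd)$. By (3) and (5), every accurate $\theta$ satisfies
$$\Lambda(\theta')-\Lambda(\theta)\ge\frac{rdT^2}{16}-O(rd+n\varepsilon^2).$$
For large $C$ and small $c$, this is at least $c\,kd\log(n/k)$. ∎

## D ReLU Activations with Unknown Covariance

We prove Theorem 4.4. In this appendix $K\ge1$ is a new absolute constant, chosen below. The constants in $O(\cdot)$ do not depend on $K$, and $c,C$ are chosen after $K$.

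**The instance.** Put $q=k+d$ and $m=\lceil d/100\rceil$. Then $2m\le d$ and $m\le q/90$. Choose a noise level $\sigma\le1$ and an input scale $L\ge1$ with
$$\frac\sigma L=\frac{K\varepsilon}{\sqrt m},\tag{6}$$
taking $\sigma=1$ in case (a) and $L=1$ in case (b). In both cases $\kappa\sigma^2\ge\sqrt\kappa$, and $\kappa$ exceeds any required constant. Let $\rho=\sqrt{1-\sigma^2}$.

Write the input as $(x_1,x_2,u_{\rm in})$ with $u_{\rm in}\in\mathbb R^{k-2}$. Split the outputs into three blocks of sizes $d-2m$, $m$ and $m$. The true means of the coordinates in these blocks are
$$M(x_1+x_2),\qquad M(2x_1-x_2),\qquad M(2x_2-x_1).$$
Let $u_{\rm out},v_1,v_2$ be the blocks of pre-activations minus these true means, and put $u=(u_{\rm in},u_{\rm out})$. Under $\theta^*$,
$$v_2=\rho v_1+\sigma\xi,$$
where $u_{\rm out},v_1,\xi$ are standard Gaussian, independent of each other and of $x$. In case (a) this means $\Sigma^*=I$.

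| Type | Probability | $(x_1,x_2)$ | Law of $u_{\rm in}$ | Shown blocks |
|---|---|---|---|---|
| 1 | $\frac12-\frac q{32n}$ | $(1,0)$ | $\mathcal N(0,I)$ | $u_{\rm out},v_1$ |
| 2 | $\frac12-\frac q{32n}$ | $(0,1)$ | $\mathcal N(0,I)$ | $u_{\rm out},v_2$ |
| rare | $\frac q{16n}$ | $(1,1)$ | $\mathcal N(0,L^2I)$ | all |

All three types are saturated, and types 1 and 2 are calibration types. It is likely that each calibration type occurs more than $k$ times, and that the number $r$ of rare samples lies in $[q/20,q/12]$. Lemma B.2 then applies almost surely, and $D/2000\le rm\le D$.

**The rare samples.** Collect the rare samples as the columns of matrices $U,V_1,V_2,\Xi$. Let $U_0$ consist of the rows of $U$ belonging to $u_{\rm in}$ in case (a), and of all rows of $U$ in case (b). Then $U_0/L$ is a standard Gaussian matrix with at least $q/3$ rows.

Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto the complement of the span of the all-ones vector and the rows of $V_1$. Given $r$, it is independent of $\Xi$ and has rank $r-m-1\ge0.038q$. Write $s_j(\cdot)$ for the $j$-th largest singular value. By (G2) with $s=0.03\sqrt q$, the following are likely:
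$$\|U\|_{op}\le2L\sqrt q,\qquad s_r(U_0)\ge\frac{L\sqrt q}4,\qquad s_m(\Xi\Pi)\ge\frac{\sqrt q}{20}.\tag{7}$$
It is also likely that
$$\|U_{\rm out}\|_F^2+\|V_1\|_F^2+\|\Xi\|_F^2=O(D).\tag{8}$$

**A parameter with large likelihood.** Let $\gamma=\sqrt{12/\kappa}\le\sigma$ and $\rho'=\sqrt{1-\gamma^2}$. The entries of $V_2-\rho'V_1$ have variance $(\rho'-\rho)^2+\sigma^2\le2\sigma^2$. It is therefore likely that $\|V_2-\rho'V_1\|_F=O(\sigma\sqrt{mq})$.

Let $A'=(V_2-\rho'V_1)U_0^+$, where $U_0^+$ is the pseudoinverse, padded with zero columns for the rows of $U$ outside $U_0$. By (6) and (7),
$$A'U=V_2-\rho'V_1,\qquad\|A'\|_F=O(K\varepsilon)\le1.$$
Define $\theta'$ by changing only the law of $v_2$, to
$$v_2=A'u+\rho'v_1+\gamma\xi.$$
This is an instance of (1): the coefficients of $u_{\rm in}$ go into $W'$, and the rest go into $\Sigma'$. Explicitly, $\Sigma'=FF^T$ with
$$F=\begin{pmatrix}I&0\\E&\gamma I\end{pmatrix},\qquad E=\begin{pmatrix}A'_{\rm out}&\rho'I\end{pmatrix}.$$
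Since $\|E\|_{op}^2\le1+\rho'^2$, we have $\|F\|_{op}^2\le3$ and $\|F^{-1}\|_{op}^2\le4/\gamma^2$. Thus $\Sigma'\in\mathcal S_\kappa$. The same calculation with $A'=0$ and $(\rho,\sigma)$ in place of $(\rho',\gamma)$ shows that $\Sigma^*\in\mathcal S_\kappa$.

On the rare samples, $v_2$ has zero residual under $\theta'$. These samples contribute at least $rm\log(\sigma/\gamma)$.

On type 1 the Gaussian part is zero. On type 2, the law of $v_2$ given $u$ changes from $\mathcal N(0,I)$ to $\mathcal N(A'u,I)$, so the divergence in Lemma B.1(iii) is $\|A'\|_F^2/2$.

Neither $W'-W^*$ nor $\Sigma'$ depends on $M$, so the hidden factors under $\theta'$ also tend to $1$ as $M\to\infty$. For large $M$ it is likely that their product is at least $1/2$. Therefore
$$\Lambda(\theta')\ge\frac{rm}2\log\frac{\kappa\sigma^2}{12}-O(1+K^2n\varepsilon^2).\tag{9}$$

**Accurate parameters have small regression coefficients.** Let $\theta$ be accurate with $\Sigma\in\mathcal S_\kappa$. Under $\theta$, the law of $v_2$ given the type and $(u,v_1)$ is
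$$\mathcal N(Au+Bv_1+b,\ \Gamma),$$
where only $b$ depends on the type. The matrix $\Gamma$ is a Schur complement of $\Sigma$, and $\lambda_{\max}(\Sigma)\ge1/2$ by Lemma B.1(i). Hence
$$\Gamma\succeq\lambda_{\min}(\Sigma)I\succeq\frac1{2\kappa}I.\tag{10}$$

Under $\theta$, the vector $(u,v_1,v_2)$ has the same covariance on both calibration types. By Lemma B.1(i), the covariance matrices of $(u,v_1)$ and of $(u,v_2)$ are each within $1000\varepsilon$ of $I$ in Frobenius norm. Since
$$\operatorname{Cov}(Au+Bv_1)\preceq\operatorname{Cov}(v_2)\preceq2I$$
and the covariance of $(u,v_1)$ is at least $I/2$, we get $\|B\|_{op}\le2$. The identity
$$\operatorname{Cov}(v_2,u)=A\operatorname{Cov}(u)+B\operatorname{Cov}(v_1,u)$$
then gives $\|A\|_F=O(\varepsilon)$.

**Their residuals keep most singular values.** Let $R=(V_2-AU-BV_1-b\mathbf 1^T)/\sigma$ be the scaled residual matrix on the rare samples. Then
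$$R\Pi=\Xi\Pi-AU\Pi/\sigma,$$
and $\|AU\Pi/\sigma\|_F^2=O(mq/K^2)$ by (6) and (7).

Mirsky's inequality [14] states that $\sum_j(s_j(X)-s_j(Y))^2\le\|X-Y\|_F^2$. With (7), it shows that at most $O(m/K^2)$ of the $m$ singular values of $R\Pi$ are below $\sqrt q/40$. Fix $K$ so that this bound is at most $m/4$. Since $s_j(R)\ge s_j(R\Pi)$,
$$s_j(R)\ge\sqrt q/40\quad\text{for all but at most }m/4\text{ indices }j.\tag{11}$$

**Their likelihood is smaller.** Factor the likelihood of a rare sample into that of $(u_{\rm out},v_1)$ given $x$, and that of $v_2$ given $(u,v_1)$. By Lemma B.1(i), the first factor has covariance at least $I/2$. So by (8) its total log-ratio is at most $O(D)$.

Let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $\Gamma/\sigma^2$. The rearrangement inequality for traces of positive semidefinite matrices [15] gives $\operatorname{tr}(\sigma^2\Gamma^{-1}RR^T)\ge\sum_js_j(R)^2/\nu_j$. The total log-ratio of the second factor is therefore at most
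$$\frac12\|\Xi\|_F^2+\sum_{j=1}^m\Big(-\frac r2\log\nu_j-\frac{s_j(R)^2}{2\nu_j}\Big).$$
If $s_j(R)\ge\sqrt q/40$, maximizing over $\nu_j$ bounds the $j$-th summand by $\frac r2\log(1600r/q)=O(r)$. For the other indices, (10) bounds it by $\frac r2\log(2\kappa\sigma^2)$. Combining (8), (11), (2) and Lemma B.1(ii),
$$\Lambda(\theta)\le\frac{rm}8\log(2\kappa\sigma^2)+O(D).\tag{12}$$

**Conclusion.** By (9) and (12), every accurate $\theta$ with $\Sigma\in\mathcal S_\kappa$ satisfies
$$\Lambda(\theta')-\Lambda(\theta)\ge\frac38\,rm\log(\kappa\sigma^2)-O(D+K^2n\varepsilon^2).$$
Here $rm\ge D/2000$ and $\log(\kappa\sigma^2)\ge\frac12\log\kappa$. For large $C$ and small $c$, the right side is at least $cD\log\kappa$. ∎
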